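# An Exponential Lower Bound for Restarted Fixed-Point Homotopy Methods for Mixed Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether restarting a probability-one homotopy method, with a free choice of reformulation, can always keep the total arc length small. We construct affine mixed complementarity problems on $[0,1]^n$, each with a unique solution, for which it cannot. With high probability over a uniformly random starting point, every chain of exactly tracked fixed-point homotopy curves that leads to the solution has length $2^{\Omega(n/\log n)}$. The number and placement of the restarts are arbitrary. Each curve may use its own positively oriented MCP functions and scaling, and any smoothing that preserves the signs of residual components above a threshold of order $1/\log n$. The bound holds for a larger class of paths defined by sign conditions alone. Within that class, restarts give exponential savings on other problems, and $P_0$ problems always have short paths. We also deduce an exponential lower bound, from random starting points, for Billups's hybrid Newton–homotopy algorithm with exact tracking, on problems that make its linesearch fail.

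**Keywords:** Complementarity problems, homotopy methods, restarts, lower bounds.

## 1 Introduction

This paper studies the total length of the curves followed by a restarted homotopy method. In the algorithm of Billups [3], a mixed complementarity problem is rewritten as a system of equations by means of a positively oriented MCP function. When Newton's method stalls, a probability-one homotopy [7, 18] is applied to a smoothed system. Its zero curve is abandoned once the residual has dropped, and later calls follow new curves. The method proved robust but slow, and it leaves much to choose: the MCP function, the smoother, the scaling, and the moment at which each curve is abandoned. It is natural to ask whether these choices can always be made so that the total length is small.

Lower bounds for a single prescribed path are well known. Murty [13] gave exponential examples for complementary pivoting, and Savani and von Stengel [14] did so for every initial label of the Lemke–Howson algorithm. The closest work is that of Goldberg, Papadimitriou and Savani [9]. They proved that the endpoints of several specific homotopies are PSPACE-complete to compute, and that homotopy paths can reverse direction exponentially often. There are also bounds for whole families of methods, such as all self-concordant barriers in linear programming [2] and all improving sequences in local search [15]. None of these results allows a homotopy to be restarted from a point that it has reached. The oracle bounds of [6, 11] allow much more general algorithms, but they concern nonlinear maps given by a black box. An affine map is determined by $n+1$ evaluations.

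We prove an unconditional lower bound for explicit affine problems. It holds simultaneously for all positively oriented MCP functions, for any number of restarts, and for most starting points, provided that the curves are tracked exactly and the smoothing is small. We know of no earlier bound of this kind.

Restarts are the main difficulty. On a zero curve, a variable can differ from its starting value only if its residual has the appropriate sign. A restart turns all current values into starting values, which can then be kept at no cost. This can shorten an exponentially long path to a linear one (Proposition 4.1). Our construction arranges the variables in mutually exclusive groups, in such a way that exclusion survives every restart. The current point and the most recent starting point can then retain the work of at most two competing groups, so any third group has to be recomputed.

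Several ingredients are borrowed. Gates that permit a signal without forcing it, and recursion through latches, appear in the constraint logic of Hearn and Demaine [10]. The use of two thresholds to exclude fractional values is the purification idea of [8]. The final counting step is the pigeonhole argument familiar from paging [16].

Section 2 reduces the question to sign conditions, and Section 3 proves the lower bound. Section 4 gives upper bounds that show its limits. Section 5 treats the hybrid algorithm of [3], and Section 6 concludes.

## 2 Background

Throughout, $\mathbb B=[0,1]^n$ and $F:\mathbb R^n\to\mathbb R^n$ is continuous. The problem $\mathrm{MCP}(F,\mathbb B)$ asks for a zero of the residual $r$, where
$$r_i(x):=\operatorname{mid}(x_i,\,x_i-1,\,F_i(x))=\min\{x_i,\max\{x_i-1,F_i(x)\}\}.\tag{1}$$
A solution exists by Brouwer's theorem. Lengths of paths are measured in the $x$ variables and in the maximum norm. Lower bounds therefore apply to Euclidean arc length as well.

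### 2.1 MCP Functions and Smoothers

Following [3], we call $\psi:\mathbb R^2\to\mathbb R$ a *positively oriented MCP function* if $\psi(t,f)$ always has the sign of $\operatorname{mid}(t,t-1,f)$. We need only an approximate form of this property.

**Definition 2.1** *Let $\eta\ge0$. A map $H:\mathbb R^n\to\mathbb R^n$ is* $\eta$-oriented *if $H_i(x)$ has the sign of $r_i(x)$ whenever $|r_i(x)|>\eta$.*

Multiplying one argument of a minimum or maximum by $s>0$ multiplies the result by a factor between $\min(1,s)$ and $\max(1,s)$. Hence $H_i(x)=\psi_i(x_i,s_iF_i(x))$ defines a $0$-oriented map for any positively oriented $\psi_i$ and any scale factors $s_i>0$. Suppose also that $|\psi_i|\ge c\,|\operatorname{mid}|$ with $c>0$. Then replacing each $\psi_i$ by a smoother with uniform error at most $c\eta\min(1,s_i)$ gives an $\eta$-oriented map.

The functions used in [3] are built from Kanzow's smoother [12] of the Fischer–Burmeister function:
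$$\phi_\mu(a,b)=a+b-\sqrt{a^2+b^2+2\mu},\qquad \psi_\mu(t,f)=\phi_\mu\bigl(t,-\phi_\mu(1-t,-f)\bigr).\tag{2}$$
Tseng [17] showed that $\phi_0(a,b)$ is $\min(a,b)$ times a factor in $[2-\sqrt2,\,2+\sqrt2]$. Put $c_1=(2-\sqrt2)^2$ and $c_2=(2+\sqrt2)^2$. Two applications of this fact show that $\psi_0$ is positively oriented and give the first pair of inequalities in
$$c_1|\operatorname{mid}(t,t-1,f)|\le|\psi_0(t,f)|\le c_2|\operatorname{mid}(t,t-1,f)|,\qquad|\psi_\mu-\psi_0|\le3\sqrt{2\mu}.\tag{3}$$
The last inequality is [3, Proposition 2.14].

### 2.2 Homotopy Curves and Restarts

The fixed-point homotopy for $H$ with starting point $a$ is
$$\rho_a(\lambda,x):=\lambda H(x)+(1-\lambda)(x-a),\qquad0\le\lambda\le1.\tag{4}$$
By a *zero curve* we mean any continuous path in $\rho_a^{-1}(0)$ that begins at $(0,a)$. It may stop at any value of $\lambda$, and no regularity is required. A *chain* is a finite sequence of zero curves, each of which takes as its starting point the last $x$ of its predecessor.

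**Definition 2.2** *A point $x$ is* $\eta$-consistent *with $a$ if, for every $i$,*
$$x_i>a_i\implies r_i(x)\le\eta,\qquad x_i<a_i\implies r_i(x)\ge-\eta.$$
*A continuous path $x:[0,T]\to\mathbb R^n$ is* $\eta$-consistent *if there are times $0=T_0<\dots<T_J=T$ such that $x(t)$ is $\eta$-consistent with $x(T_\nu)$ for all $t\in[T_\nu,T_{\nu+1}]$. These intervals are the* phases, *and $x(T_\nu)$ is the* anchor *of its phase. The path is* without restarts *if $J=1$.*

**Proposition 2.3** *A chain of zero curves of $\eta$-oriented maps traces an $\eta$-consistent path. The map may change from one curve to the next.*

**Proof** Suppose that $\rho_a(\lambda,x)=0$ and $x_i>a_i$. Then $\lambda>0$ and $H_i(x)\le0$, so $r_i(x)\le\eta$. The case $x_i<a_i$ is symmetric. □

The argument is pointwise, so the smoothing parameter may depend on $\lambda$, as in [4], as long as the maps remain $\eta$-oriented.

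The definition also covers every absolutely continuous trajectory with $\dot x_i\,r_i(x)\le0$ almost everywhere for all $i$, for any $\eta>0$. To see this, take phases so short that each $r_i$ varies by at most $\eta$ on them. Such trajectories may be mixed freely with zero curves.

**Lemma 2.4** *Let $\mathbb B_\eta=[-\eta,1+\eta]^n$.*

1. *If $x$ is $\eta$-consistent with $a\in\mathbb B_\eta$, then $x\in\mathbb B_\eta$, and $x_i>\max(a_i,\eta)$ implies $F_i(x)\le\eta$.*
2. *If $\|r(x)\|_\infty\le\eta$, then $x\in\mathbb B_\eta$. Moreover, $F_i(x)<-\eta$ implies $x_i\ge1-\eta$, and $F_i(x)>\eta$ implies $x_i\le\eta$.*

**Proof** By (1), $r_i(x)\le\eta$ holds exactly when either $x_i\le\eta$, or both $x_i\le1+\eta$ and $F_i(x)\le\eta$. Likewise, $r_i(x)\ge-\eta$ holds exactly when $x_i\ge-\eta$ and at least one of $x_i\ge1-\eta$ and $F_i(x)\ge-\eta$ holds. Both statements follow. □

## 3 The Lower Bound

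### 3.1 Construction

Fix integers $N,m\ge1$ and a number $\tau\in(0,1/4]$, and set
$$\eta:=\frac{\tau}{2000m},\qquad\epsilon:=\frac\tau5\le\frac1{20}.\tag{5}$$

There are *levels* $k=0,\dots,N$. Level $k$ contains five *tracks* $A=(k,p)$, $p=1,\dots,5$. Below, $i$ ranges over $1,\dots,m$ and $j$ over $1,\dots,5$.

- The variables of a track $A$ are its *outputs* $o_i^A$ and, if $k\ge1$, further variables $y_{ij}^A$ and $z_{ij}^A$.
- Level $k$ also has *control variables*, which belong to no track. These are $e^A$ for each of its tracks and, if $k\ge1$, the variables $d_{kj}$.

The dimension is
$$n=(55m+10)N+5m+5.$$
Figure 1 defines $G:=-F$. We write $G[v]$ for the component belonging to the variable $v$. A positive value of $G[v]$ pushes $v$ towards $1$.

**Figure 1: The affine map $G=-F$**

For each track $A=(k,p)$, put
$$\Delta_j^A=\sum_i(1-y^A_{ij}),\qquad\Lambda^A=(1-e^A)+\sum_{p'\ne p}\ \sum_{v\text{ in track }(k,p')}v,$$
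with $\Delta_j^A=0$ at level $0$. The components for track variables are
$$\begin{aligned}
G[z_{ij}^A]&=\tfrac14-\Delta_j^A-8\Lambda^A,\\
G[y_{ij}^A]&=z_{ij}^A+o_i^{(k-1,j)}-1+\tau-8\Lambda^A,\\
G[o_i^A]&=\tfrac14-\textstyle\sum_j\Delta_j^A-8\Lambda^A.
\end{aligned}$$
The components for control variables are, for $1\le k\le N$,
$$\begin{aligned}
G[d_{kj}]&=\tfrac18-m+\textstyle\sum_p\sum_iy_{ij}^{(k,p)},\\
G[e^{(k-1,j)}]&=\textstyle\sum_pe^{(k,p)}-\tfrac12-\sum_{j'<j}(1-d_{kj'})-d_{kj},
\end{aligned}$$
together with $G[e^{(N,1)}]=1$ and $G[e^{(N,p)}]=-1$ for $p\ne1$.

---

The construction can be read as a recursive program. The variable $e^A$ enables track $A$, which then calls the five tracks of the level below in turn. The variables $y_{ij}^A,z_{ij}^A$ form a latch that records completion of call $j$, and $d_{kj}$ reports that this latch is set. The term $\Lambda^A$ makes the tracks of one level exclude each other. The $m$ copies are needed only to deal with random starting points.

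Every row of $\nabla G$ has absolute sum at most $8(1+44m)+5m\le365m$. Thus
$$\|x-x'\|_\infty\le\eta\implies\|G(x)-G(x')\|_\infty\le\epsilon-\eta.\tag{6}$$
On $\mathbb B$, all terms of $\Delta_j^A$ and $\Lambda^A$ are nonnegative, and
$$G[v]\le\tfrac54-8\Lambda^A\quad\text{for every variable }v\text{ of track }A.\tag{7}$$

Let $x^*$ be the vertex at which $e^{(N,1)}$, all $d_{Nj}$ and all variables of track $(N,1)$ equal $1$, and every other variable equals $0$. Substitution shows that $x^*$ is a strictly complementary solution.

### 3.2 Approximate Solutions

**Lemma 3.1** *The point $x^*$ is the only solution of $\mathrm{MCP}(F,\mathbb B)$. If $\|r(x)\|_\infty\le\eta$, then $\|x-x^*\|_\infty\le\eta$.*

**Proof** We show that $x^*$ is the only point of $\mathbb B$ at which every variable $v$ satisfies
$$G[v]>\epsilon\implies v=1,\qquad G[v]<-\epsilon\implies v=0.\tag{8}$$
This suffices. An exact solution satisfies (8). If $\|r(x)\|_\infty\le\eta$, round each coordinate within $\eta$ of $0$ or $1$ to that value. The resulting point satisfies (8), by Lemma 2.4 and (6).

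Consider a point satisfying (8). By (7), if $e^A=0$, then all variables of $A$ vanish. We prove the following claim by induction on $k$.

*If $e^A=1$ for one track $A$ of level $k$, and $e^{A'}=0$ for the other four, then all variables of $A$ and all $d_{kj}$ equal $1$.*

Under this hypothesis the other four tracks vanish, so $\Lambda^A=0$. If $k=0$, then $G[o_i^A]=1/4$ and the claim follows.

Let $k\ge1$. Then $G[d_{kj}]=1/8-\Delta_j^A$, and for each $j$ there are two cases.

**Case 1:** $\Delta_j^A<3/16$. Then $G[z_{ij}^A]>1/16>\epsilon$, so $z_{ij}^A=1$ for all $i$. Hence $G[y_{ij}^A]\ge\tau$, and $y_{ij}^A=1$ for all $i$. Thus $\Delta_j^A=0$ and $d_{kj}=1$.

**Case 2:** $\Delta_j^A\ge3/16$. Then $G[d_{kj}]\le-1/16$, so $d_{kj}=0$.

Suppose that Case 2 occurs, and let $j$ be the first index for which it does. Then $G[e^{(k-1,j)}]=1/2$, while $G[e^{(k-1,j')}]\le-1/2$ for $j'\ne j$. By (8) and the induction hypothesis, $o_i^{(k-1,j)}=1$ for all $i$. This gives $G[y_{ij}^A]\ge\tau$ for all $i$, and so $\Delta_j^A=0$, a contradiction. Hence Case 1 holds for every $j$, and $G[o_i^A]=1/4$. This proves the claim.

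The hypothesis of the claim holds for $A=(N,1)$, so level $N$ agrees with $x^*$. It follows that $G[e^{(N-1,j)}]=-1/2$ for all $j$. Finally, suppose that all $e^A$ vanish on some level. Then its tracks vanish, and hence so do its variables $d_{kj}$ and the variables $e^A$ of the next level down. Therefore all levels below $N$ vanish. □

### 3.3 Consistent Paths

Fix a starting point $x^0\in\mathbb B$. Call a track variable *marked* if its value at $x^0$ is at most $1/2-\tau$.

**Definition 3.2** *The point $x^0$ is* admissible *if both of the following hold:*

1. *Some output of track $(N,1)$ is marked.*
2. *For every track $A=(k,p)$ with $k\ge1$ and every $j$, there is an $i$ such that $y_{ij}^A$, $z_{ij}^A$ and $o_i^{(k-1,j)}$ are all marked.*

Let $x:[0,T]\to\mathbb R^n$ be an $\eta$-consistent path from an admissible point $x^0$. Let $\bar x(t)$ be its componentwise projection onto $\mathbb B$, and write $v(t)$ for the value of the variable $v$ at $\bar x(t)$. Projection does not increase length. By Lemma 2.4, applied to each phase in turn, it moves points by at most $\eta$. The same lemma and (6) give, for $t\in[T_\nu,T_{\nu+1}]$,
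$$v(t)>\max(v(T_\nu),\eta)\implies G[v]\ge-\epsilon\ \text{ at }\bar x(t).\tag{9}$$
This is the only property of the path that we use.

A variable is *on* at a point if it is marked and exceeds $1/2-\tau$ there. A track is *active* if one of its variables is on. No track is active at $x^0$.

**Lemma 3.3** *At every point $\bar x(t)$, each level has at most one active track.*

**Proof** By induction over the phases, we may assume that the statement holds at $\bar x(T_\nu)$ and that $t\in[T_\nu,T_{\nu+1}]$. Suppose that $v$ and $w$ are on at $\bar x(t)$ and belong to different tracks of the same level. Both exceed $1/4$, so (7) gives $G[v]<-3/4$ and $G[w]<-3/4$. By (9), $v(T_\nu)\ge v(t)$ and $w(T_\nu)\ge w(t)$. Thus both were on at $\bar x(T_\nu)$, a contradiction. □

For $t\in[T_\nu,T_{\nu+1})$, call a track *cold* at time $t$ if it is active neither at $\bar x(t)$ nor at $\bar x(T_\nu)$.

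**Lemma 3.4** *Let $v$ be a marked variable of a track that is cold at time $t_1$, and let $b>1/2-\tau$. If $t$ is the first time after $t_1$ at which $v(t)=b$, then $G[v]\ge-\epsilon$ at $\bar x(t)$.*

**Proof** Choose $\nu$ with $T_\nu<t\le T_{\nu+1}$. If $T_\nu\le t_1$, then $v(T_\nu)<b$ because the track is cold at $t_1$. If $T_\nu>t_1$, then $v(T_\nu)<b$ because $v(t_1)<b$ and $t$ is the first time the value $b$ is reached. Now apply (9). □

An *episode of level $k$* is an interval $[t_1,t_2]$ such that some track of level $k$ is cold at $t_1$ and has an output on at $t_2$.

**Lemma 3.5** *Let $k\ge1$. During an episode of level $k$, the path has length at least $1/5$. Moreover, the episode contains two episodes of level $k-1$ with disjoint interiors.*

**Proof** Let $[t_1,t_2]$ be the episode and $A$ its track. By Lemma 3.4, some output of $A$ has $G[o_i^A]\ge-\epsilon$ at a time in $(t_1,t_2]$. At that time $\sum_j\Delta_j^A\le1/4+\epsilon\le0.3$, so every $y_{ij}^A$ is at least $0.7$. The marked ones were below $1/2$ at $t_1$. This proves the first statement.

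Fix $j$, and choose $i$ as in Definition 3.2. Let $u\in(t_1,t_2]$ be the first time at which $y_{ij}^A=0.6$. Lemma 3.4 gives
$$z_{ij}^A(u)+o_i^{(k-1,j)}(u)\ge1-\tau-\epsilon>2\left(\tfrac12-\tau\right),$$
so one of these two marked variables is on at time $u$.

Suppose that $z_{ij}^A$ is on. By Lemma 3.4, $G[z_{ij}^A]\ge-\epsilon$ at some time in $(t_1,u]$. At that time $\Delta_j^A\le0.3$, so $y_{ij}^A\ge0.7$. This contradicts the choice of $u$. Hence $o_i^{(k-1,j)}$ is on at time $u$.

Thus each of the five tracks of level $k-1$ has an output on at some time during the episode. These times are distinct, by Lemma 3.3. Write them as $u_1<\dots<u_5$, with corresponding tracks $A_1,\dots,A_5$.

At $\bar x(u_1)$, the only active track of level $k-1$ is $A_1$. At the projected anchor of the phase $[T_\nu,T_{\nu+1})$ containing $u_1$, at most one track of that level is active. Therefore $A_2$ or $A_3$ is cold at $u_1$, and $[u_1,u_3]$ contains an episode of level $k-1$. In the same way, $A_4$ or $A_5$ is cold at $u_3$, and $[u_3,u_5]$ contains another. □

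**Theorem 3.6** *Let $F$ be given by Figure 1 and $\eta$ by (5), and let $x^0$ be admissible. Suppose that an $\eta$-consistent path, with any number of restarts, leads from $x^0$ to a point $x$ with $\|r(x)\|_\infty\le\eta$, or merely with $\|x-x^*\|_\infty\le1/2$. Then its length is at least $2^N/10$. In particular, this holds for every chain of zero curves of $\eta$-oriented maps.*

**Proof** By Lemma 3.1, we may assume that $\|x-x^*\|_\infty\le1/2$. Track $(N,1)$ is cold at time $0$. It has a marked output, which is at least $1/2$ at time $T$ and is therefore on. So $[0,T]$ is an episode of level $N$. By Lemma 3.5, it contains $2^{N-1}$ episodes of level $1$ with disjoint interiors, and each contributes length at least $1/5$. The last statement follows from Proposition 2.3. □

It remains to show that admissible points are plentiful.

**Corollary 3.7** *The conclusion of Theorem 3.6 holds in each of the following settings.*

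1. *If $m=1$ and $\tau=1/4$, it holds for every $x^0\in[0,1/4]^n$. Here $n=65N+10$ and $\eta=1/8000$.*
2. *Let $\delta\in(0,1)$ and $m=\lceil64\ln(26N/\delta)\rceil$, and draw $x^0$ uniformly from $[\frac12-2\tau,\frac12+2\tau]^n$. Then it holds, for all paths at once, with probability at least $1-\delta$.*

**Proof** In the first setting, every track variable is marked. In the second, track variables are marked independently with probability $1/4$. Definition 3.2 imposes $25N+1$ conditions, each of which fails with probability at most $(1-1/64)^m$. The total failure probability is at most $26Ne^{-m/64}\le\delta$. □

With $\tau=1/4$ and $\delta=1/N$, the second setting is the uniform distribution on $\mathbb B$. Then $n=\Theta(N\log N)$, the length is $2^{\Omega(n/\log n)}$, and $\eta=\Theta(1/\log n)$. Smaller values of $\tau$ cover small random perturbations of the center of the box, with a proportionally smaller $\eta$.

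## 4 Short Paths

This section gives three upper bounds. They concern consistent paths, and we do not claim that the paths produced are zero curves of (4). For $a\in\mathbb B$, the points that are $0$-consistent with $a$ form the set
$$C_a=\{x\in\mathbb B\mid(x_i-a_i)F_i(x)\le0\text{ for all }i\}.$$

### 4.1 The Effect of Restarts

A lower bound without restarts need not survive when restarts are allowed. To see this, modify Figure 1 by summing only over $p'>p$ in the definition of $\Lambda^{(k,p)}$.

**Proposition 4.1** *The modified problem has the unique solution $x^*$. Every $\eta$-consistent path without restarts from $0$ to $x^*$ has length at least $2^N/10$. With restarts, there is a $0$-consistent path from $0$ to $x^*$ of length at most $2n$.*

**Proof** Among the proofs in Section 3, only that of Lemma 3.3 uses the omitted terms. Suppose that $v$ in track $(k,p)$ and $w$ in track $(k,p')$ are both on, with $p<p'$. Then $G[v]<-3/4$. If there are no restarts, (9) shows that $v$ was on at time $0$, which is false. So Lemma 3.3 still holds in this case. Since the origin is admissible, the first two statements follow.

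No component $G[v]$ depends on $v$. At a vertex, we may therefore raise a variable with $G[v]>0$ from $0$ to $1$, or lower one with $G[v]<0$ from $1$ to $0$. Each such move is a $0$-consistent phase of length $1$.

We prove the following by induction on $k$. Suppose that all variables of levels $0,\dots,k$ vanish, except that $e^{(k,1)}=1$. Then, using raising moves only, we can raise exactly the variables of track $(k,1)$, the $d_{kj}$, and all variables of lower levels.

For $k=0$, raise the outputs. For $k\ge1$, do the following for $j=1,\dots,5$.

1. Raise $e^{(k-1,j)}$, whose component of $G$ equals $1/2$.
2. Fill track $(k-1,j)$. For $j=1$, use the induction hypothesis. For $j>1$, we have $\Lambda^{(k-1,j)}=0$, and all outputs of level $k-2$ (if there is one) equal $1$. So we can raise the track's variables $y$, then its variables $z$, then its outputs.
3. Raise all $y_{ij}^{(k,1)}$, then all $z_{ij}^{(k,1)}$, then $d_{kj}$.

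Then raise the outputs of $(k,1)$. This completes the induction.

Starting at $0$, raise $e^{(N,1)}$ and apply this procedure with $k=N$. Next, for $k=N-1,\dots,0$, lower the variables $e^{(k,p)}$, then the tracks of level $k$, then the $d_{kj}$. Each has a negative component of $G$ when its turn comes. The path ends at $x^*$, and no variable has moved more than twice. □

### 4.2 General Upper Bounds

The bound in Corollary 3.7(1) has the right order, up to the constant in the exponent.

**Proposition 4.2** *If $F$ is affine and $a\in\mathbb B$, then $C_a$ contains a path of length at most $2^n$ from $a$ to a solution.*

**Proof** Browder's theorem [5] states that, for continuous $\Phi:[0,1]\times\mathbb B\to\mathbb B$, the set $\{(t,x)\mid\Phi(t,x)=x\}$ has a connected subset meeting both $t=0$ and $t=1$. Let $\Phi(t,x)$ be the projection of $x-F(x)$ onto the box $(1-t)a+t\mathbb B$. All its fixed points lie in $C_a$. Hence $a$ and some solution lie in the same component of $C_a$.

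The set $C_a$ is a union of $2^n$ compact convex sets, namely $\{x\in\mathbb B\mid s_i(x_i-a_i)\ge0\ge s_iF_i(x)\text{ for all }i\}$ for $s\in\{\pm1\}^n$. So the two points are joined by a polygonal path that uses at most one segment in each of these sets. Every segment has length at most $1$. □

Recall that $F$ is a $P_0$-function on $\mathbb B$ if, for all $x\ne x'$ in $\mathbb B$, there is an $i$ with $x_i\ne x_i'$ and $(x_i-x_i')(F_i(x)-F_i(x'))\ge0$. It is a $P$-function if this product can be made positive. Monotone maps are $P_0$-functions. The next result shows that no analogue of Theorem 3.6 for consistent paths holds in this class.

**Proposition 4.3** *If $F$ is a continuous $P_0$-function on $\mathbb B$ and $a\in\mathbb B$, then $C_a$ contains a path from $a$ to a solution along which every coordinate is monotone. Its length is at most $n$.*

**Proof** First let $F$ be a $P$-function. Two solutions on the same box satisfy $(x_i-x_i')(F_i(x)-F_i(x'))\le0$ for all $i$. The problem therefore has exactly one solution on every subbox of $\mathbb B$, including degenerate ones. Let $\hat x$ be the solution on $\mathbb B$. After translating and reflecting coordinates, we may assume that $a=0$ and $\hat x\ge0$.

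The set $S=C_a\cap[0,\hat x]$ is compact and contains $0$ and $\hat x$. Each $x\in S$ solves the problem on the box $[0,x]$. For $t\in[0,1]$, let $R_t(x)$ be the solution on $[0,(1-t)x]$. Then $R_t(x)\in S$ and $R_0(x)=x$. The map $(t,x)\mapsto R_t(x)$ has a closed graph and compact domain and range, so it is uniformly continuous. Hence $\sup_{x\in S}\|R_t(x)-x\|\to0$ as $t\downarrow0$.

For $t>0$, the points $\hat x,R_t(\hat x),R_t^2(\hat x),\dots$ decrease componentwise to $0$. Join them by segments, and parameterize the resulting path by $\|x\|_1$. These paths are monotone and uniformly Lipschitz, and their largest distance from $S$ tends to $0$ with $t$. By the Arzelà–Ascoli theorem, a subsequence converges to a monotone path in $S$ from $0$ to $\hat x$.

If $F$ is a $P_0$-function, apply this to the $P$-functions $F(x)+s(x-a)$, $s>0$. The resulting paths lie in the set $C_a$ belonging to $F$, and they can be parameterized on $[0,1]$ with Lipschitz constant $n$. A subsequential limit as $s\downarrow0$ is monotone and ends at a solution for $F$. □

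## 5 The Hybrid Algorithm

We now return to the algorithm of [3]. Put $H_i(x)=\psi_0(x_i,F_i(x))$ and $(H_\mu)_i(x)=\psi_\mu(x_i,F_i(x))$, with $\psi_\mu$ as in (2). In this section $\|\cdot\|$ is the Euclidean norm.

Figure 2 records the features of the algorithm that we use. We take the current iterate as the starting point of each homotopy, and assume exact tracking. The parameter $\gamma$ covers both the stopping rule of [3, Figure 2] and the early termination rule of [3, Section 4.2]. The scaling rule of [3, Section 4.3] is never triggered, since our Jacobians have zero diagonal.

**Figure 2: One major iteration from $x^k\in\mathbb R^{n'}$**

The parameters are $\alpha,\beta,\gamma\in(0,1)$ and a positive integer $i_{\max}$.

**Step 1** [Newton phase] Starting at $x=x^k$, repeatedly choose $V$ in the B-subdifferential $\partial_BH(x)$ and try the points $x-\alpha^iV^{-1}H(x)$, $0\le i\le i_{\max}$. A point can be accepted only if it reduces $\|H\|$. Go to Step 2 if $V$ is singular or no point is accepted.

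**Step 2** [Homotopy phase] Choose any $\mu>0$ with $3\sqrt{2\mu}\le\beta\|H(x^k)\|/(2\sqrt{n'})$. Follow a zero curve for $H_\mu$ from the current point to a point $x^{k+1}$ with $\|H(x^{k+1})\|\le\gamma\|H(x^k)\|$.

---

Newton steps need not be consistent. We deal with them by adding variables that move very slowly along zero curves but make the linesearch fail.

**Theorem 5.1** *Fix the parameters of Figure 2. Let $N\ge1$ and $\delta\in(0,1)$, and put $m=\lceil64\ln(52N/\delta)\rceil$ and $\eta=1/(8000m)$. There is an affine problem on the unit cube of dimension $n'=O(Nm^3)$, with a unique solution, for which the following holds with probability at least $1-\delta$ over a uniformly random $x^0$. Every run that reaches a point with $\|H\|\le c_1\eta$ has followed zero curves of total length at least $2^N/10$.*

**Proof** Take the problem of Figure 1 with $\tau=1/4$, and call its $n$ variables the *core*. Put
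$$M=\left\lceil\frac{2c_2^2n}{(c_1\eta)^2}\right\rceil,\qquad n'=n+M,$$
and choose an integer $K\ge1$ with $\gamma^K\sqrt{n'}\le1$. Add $M$ variables whose components of $F$ equal the constant $-\omega$, where
$$0<\omega\le\min\left\{\frac{c_1\eta}{2c_2},\ \frac{c_1\eta}{128K},\ \frac{c_1\alpha^{i_{\max}}}{72(3+\sqrt{n'})}\right\}.\tag{10}$$
The only solution is $(x^*,1,\dots,1)$.

With probability at least $1-\delta/2-2^{-M}\ge1-\delta$, the core of $x^0$ is admissible and some added variable $w$ starts in $[1/4,3/4]$. Assume that both hold. By (3),
$$\|H(x^0)\|^2\le c_2^2(n+M\omega^2)\le(c_1\eta)^2n'.\tag{11}$$
Every permitted $\mu$ therefore satisfies $3\sqrt{2\mu}\le c_1\eta/2$. In particular, $H_\mu$ is $\eta$-oriented and $2\mu\le1$.

Call a point *unfinished* if $|r_i|>\eta$ for some core index $i$. We show that, while all points visited are unfinished, every Newton phase fails without moving.

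*Newton phases.* Suppose that $w=t\in[1/4,7/8]$ at an iterate $x^k$. Put $h(t)=\psi_0(t,-\omega)=\phi_0(t,g)$, where $g=-\phi_0(1-t,\omega)\in[-\omega,0)$. For $a>0$, we have $0\le\partial_1\phi_0(a,b)\le b^2/(2a^2)$ and $0\le\partial_2\phi_0(a,b)\le2$. Consequently
$$0\le h'(t)\le\frac{\omega^2}{2t^2}+\frac{\omega^2}{(1-t)^2}\le72\omega^2,\qquad|h(t)|\ge c_1\omega.$$

The row of $V$ belonging to $w$ has diagonal entry $h'(t)$ and zeros elsewhere. If $V$ is nonsingular, the $w$ component of the Newton direction thus has magnitude at least $c_1/(72\omega)$. By (10), at every trial point $w$ is at distance more than $\sqrt{n'}$ from $[0,1]$. There, (1), (3) and (11) give $\|H\|>c_1\sqrt{n'}>\|H(x^k)\|$. No trial point is accepted.

*Homotopy phases.* Put $h_\mu(t)=\psi_\mu(t,-\omega)$. For $0<t\le1$, let $R=\sqrt{(1-t)^2+2\mu}$. Then $\psi_\mu(t,0)=\phi_\mu(t,g)$, where now $g=2\mu/(R+1-t)>0$. This value has the sign of $tg-\mu$, and hence of $3t-1-R$. It is negative for $t\le1/2$ and positive for $t\ge3/4$. Since $0\le\partial_f\psi_\mu\le4$, we obtain
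$$h_\mu<0\ \text{ on }(0,\tfrac12],\qquad h_\mu\ge-4\omega\ \text{ on }[\tfrac34,1].\tag{12}$$

Consider a zero curve from a point $a$ with core in $\mathbb B_\eta$ and with $a_w\in[1/4,7/8]$. At an unfinished point of this curve, some core index satisfies $|(H_\mu)_i|\ge c_1\eta/2$. Also $|x_i-a_i|\le2$, by Lemma 2.4. Equation (4) then gives $\lambda<1$ and
$$\frac\lambda{1-\lambda}\le\frac4{c_1\eta},\qquad w-a_w=-\frac\lambda{1-\lambda}\,h_\mu(w).$$
By (10), $16\omega/(c_1\eta)\le1/(8K)$. So (12) excludes both $0<w<1/4$ and $\max\{3/4,\,a_w+1/(8K)\}<w\le1$. When the left endpoint of the latter interval is less than $1$, continuity gives
$$\frac14\le w\le\max\left\{\frac34,\ a_w+\frac1{8K}\right\}$$
for as long as the curve remains unfinished.

*Conclusion.* An unfinished iterate satisfies $c_1\eta<\|H(x^k)\|\le\gamma^kc_1\eta\sqrt{n'}$, so $k<K$. Induction on $k$ now shows that, until the first point that is not unfinished, each iterate has
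$$\frac14\le w\le\frac34+\frac k{8K}\le\frac78,$$
and no Newton step is taken. Up to that point, the core variables trace a chain of zero curves of $\eta$-oriented maps. A point with $\|H\|\le c_1\eta$ is not unfinished, so Theorem 3.6 applies. □

## 6 Conclusions

Positive orientation keeps the zero curves bounded, and it is also enough to force them to be long. On the problems of Section 3, no choice of positively oriented MCP functions, scalings or restart times avoids an exponentially long path from an admissible starting point. This happens even though the solution is a unique, strictly complementary vertex, and the Jacobian of $F$ has entries in $\{0,\pm1,\pm8\}$.

These are lower bounds for methods, and the problems themselves are easy to solve by inspection. The results assume exact tracking. They do not cover the exact center of the box as a starting point, or homotopies that need not obey the sign conditions, such as the Newton homotopy of [1]. Theorem 5.1 relies on the finite backtracking limit used in [3]. We do not know whether an exponential bound persists when successful Newton steps are allowed between the restarts.
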